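# How many local minima can a quadratic form have on a polyhedral cone?

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the local minimal values of a quadratic form on the unit vectors of a pointed polyhedral cone in $\mathbb R^n$ with at most $p$ extreme rays, where $p\ge n$. The largest possible number is $p+1$ for $n=3$ and $3p-5$ for $n=4$. For cones without obtuse angles it is $p$ and $2p-4$, respectively. For each fixed $n\ge3$ it has order $p^{\lfloor (n-1)/2\rfloor}$. In every dimension the number of values is at most half the number of faces, and the factor one half is optimal in dimensions three and four.

**Keywords** Polyhedral cones · Quadratic forms · Local minima · Cone-constrained eigenvalues

**Mathematics Subject Classifications** 15A18 · 52B05 · 90C26

## 1 Introduction

### 1.1 The counting problem and the purpose of this paper

Let $A$ be a real symmetric matrix of order $n$ and let $K\ne\{0\}$ be a pointed polyhedral cone in $\mathbb R^n$. We write $N(A,K)$ for the number of distinct local minimal values of the problem

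$$\text{minimize } \langle u,Au\rangle \quad\text{subject to } u\in K,\ \|u\|=1. \tag{1}$$

A face *produces* a value if its relative interior contains a local solution with that value. The cone is *infra-dual* if $\langle u,v\rangle\ge0$ for all $u,v\in K$.

Seeger and Torki [8] proved three upper bounds for $N(A,K)$. The first is the number of non-zero faces of $K$. The second, derived from their two-out-of-three rule, is $2p+1-\lceil p/2\rceil$ for a cone with $p$ extreme rays in $\mathbb R^3$. The third applies to infra-dual cones. It is the multichromatic number of $K$, which is the largest size of an antichain of non-zero faces.

To measure how far these bounds can be improved, we introduce

$$\begin{aligned}
M(n,p)&\equiv \text{the maximum of } N(A,K) \text{ over all } A \text{ and all pointed } K\subset\mathbb R^n \text{ with at most } p \text{ extreme rays},\\
M^+(n,p)&\equiv \text{the same maximum with } K \text{ infra-dual}.
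\end{aligned}$$

We obtain three results.

- For a pointed cone, $N(A,K)$ is at most half the number of faces, with $\{0\}$ and $K$ included (Theorem 1).
- For fixed $n\ge3$, both $M(n,p)$ and $M^+(n,p)$ have order $p^{\lfloor(n-1)/2\rfloor}$. For each $d\le n-2$, the number of values produced by $d$-dimensional faces can have the same order as the largest possible number of such faces. The matrix can be prescribed, provided its $(n-d)$-th and $(n-d+1)$-th smallest eigenvalues differ (Theorem 2 and Corollary 1).
- In dimensions three and four, both maxima are determined exactly for all $p\ge n$ (Theorem 3 and Table 1).

**Table 1** The bounds of [8], for a full-dimensional cone with $p$ extreme rays and simplicial facets, and the true maxima

| Class of cones | Bound from [8] | True maximum |
|---|---|---|
| pointed, $n=3$ | $2p+1-\lceil p/2\rceil$ | $p+1$ |
| infra-dual, $n=3$ | $p$ | $p$ |
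| pointed, $n=4$ | $6p-9$ | $3p-5$ |
| infra-dual, $n=4$ | at least $3p-6$ | $2p-4$ |

We do not determine the leading constant for $n\ge5$, nor the growth rate for simplicial cones of large dimension.

The later work known to us treats neighboring questions. Bomze, Schachinger and Ullrich [5] construct quadratic programs with many local solutions on a simplex of growing dimension. Adly [1] finds the largest number of Pareto eigenvalues of a general matrix of order four. Nishijima [7] bounds the number of critical values over semialgebraic cones. To our knowledge, the maxima above have not been determined before.

### 1.2 Notation and background

We identify a symmetric matrix $Q$ with its forms $Q(u,v)=\langle u,Qv\rangle$ and $Q(u)=Q(u,u)$. The eigenvalues of $A$ are $\lambda_1(A)\le\dots\le\lambda_n(A)$.

Let $x$ be a local solution to (1) with value $\lambda$, lying in the relative interior of a face $F$. By [8, Theorems 1 and 2],

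$$\langle Ax-\lambda x,u\rangle\ge0\quad\text{for all } u\in K,\text{ with equality for } u\in F, \tag{2}$$

$$\lambda=\min\{A(u): u\in\operatorname{span}F,\ \|u\|=1\}. \tag{3}$$

In particular, a face produces at most one value.

The faces of a pointed cone of dimension $n$ correspond to those of a polytope of dimension $n-1$. We use the following standard facts [10]. Such a cone has at least $n$ facets, and each face of codimension $c$ is a facet of at least $c$ faces (exactly two if $c=2$). There are equally many faces of even and of odd dimension. If $n=4$ and there are $p$ extreme rays, there are at most $2p-4$ facets.

## 2 The one-out-of-two rule

We begin by extending the two-out-of-three rule to faces of any dimension. Exclusion rules of a similar kind are known for evolutionarily stable strategies [9].

**Lemma 1** *A face $F$ of $K$ and all the facets of $F$ together produce at most two local minimal values.*

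*Proof* We may assume that $\dim F\ge2$. Restrict the form $A$ to $\operatorname{span}F$. Let $\mu_1\le\mu_2$ be its two smallest eigenvalues there, and let $e$ be a unit eigenvector for $\mu_1$. By (3) and interlacing, all the values in question are at most $\mu_2$.

Suppose there are three of them. Among three real numbers, two have a non-negative product. Hence there are local solutions $x,x'\in F$ with values $\lambda'<\lambda\le\mu_2$ and $\langle e,x\rangle\langle e,x'\rangle\ge0$. On $\operatorname{span}F$, the form $Q=A-\lambda I$ can be written as

$$Q(u)=R(u)-(\lambda-\mu_1)\langle e,u\rangle^2$$

with $R$ positive semidefinite. Since $Q(x)=0$ and $Q(x')<0$, the Cauchy–Schwarz inequality gives

$$R(x,x')\le\sqrt{R(x)R(x')}\le(\lambda-\mu_1)\langle e,x\rangle\langle e,x'\rangle .$$

Thus $Q(x,x')\le0$, and $Q(x+tx')<0$ for all $t>0$. This contradicts the local minimality of $x$. □

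For each local minimal value, choose one face that produces it and call that face *marked*. There are exactly $N(A,K)$ marked faces. The second assertion below is also contained in [8, Theorem 4].

**Lemma 2** *Every marked face of dimension at least two contains an unmarked extreme ray. If $K$ is infra-dual, the marked faces form an antichain.*

*Proof* Let $F'\subsetneq F$ be marked, with local solutions $x',x$ and values $\lambda',\lambda$. By (3), $\lambda<\lambda'$. By (2),

$$0\le\langle Ax'-\lambda'x',x\rangle-\langle Ax-\lambda x,x'\rangle=(\lambda-\lambda')\langle x,x'\rangle ,$$

so $\langle x,x'\rangle\le0$. Some extreme ray of $F$ makes an acute angle with $x$, and that ray cannot be marked.

If $K$ is infra-dual, then $\langle\cdot,x'\rangle$ is non-negative and not identically zero on $F$. It is therefore positive at $x$, so the pair $F'\subsetneq F$ cannot exist. □

**Theorem 1** *If $K$ is a pointed polyhedral cone, then $N(A,K)$ is at most half the number of faces of $K$, counting $\{0\}$ and $K$.*

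*Proof* We may assume that $\dim K=n$. Let $f_c$ be the number of faces of codimension $c$ and $a_c$ the number of marked ones, both being zero for $c>n$. Put

$$H=\sum_{c\text{ even}}f_c=\sum_{c\text{ odd}}f_c,\qquad N=\sum_c a_c .$$

We must prove that $N\le H$. Summing Lemma 1 over the faces of codimension $c$ gives

$$a_c+(c+1)a_{c+1}\le 2f_c\qquad(c\ge0). \tag{4}$$

In particular $a_0+a_1\le2$, while $a_0\le1$. This settles $n\le2$. Counting incidences between faces of codimensions one and two gives $(n-1)f_1\le2f_2$.

*Dimensions three and four.* If only rays are marked, then $N\le f_{n-1}\le H$. Otherwise $a_{n-1}\le f_{n-1}-1$ by Lemma 2. For $n=3$ we get $N\le 2+f_2-1=H$. For $n=4$, inequality (4) gives $a_0+a_1+a_2\le f_1+a_0+a_1/2\le f_1+3/2$, whence

$$a_0+a_1+a_2\le f_1+1. \tag{5}$$

Therefore $N\le f_1+f_3=H$.

*Dimension five.* Add (4) for $c=1,2$ and use $2f_1\le f_2$. This gives $a_1+3a_2+3a_3\le3f_2$, so

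$$N\le a_0+\tfrac23a_1+f_2+f_4\le H+\tfrac23 .$$

*Dimension at least six.* Multiply (4) for $c=1,2$ by $7/2$ and $3$, respectively, and add. Since $5f_1\le2f_2$,

$$\tfrac72a_1+10a_2+9a_3\le7f_1+6f_2\le2f_1+8f_2. \tag{6}$$

For even $c\ge4$ we have $a_{c-1}+4a_c\le2f_{c-1}$, $\ a_c+5a_{c+1}\le2f_c$ and $a_c\le f_c$. With weights $1,2,4$, these add up to

$$a_{c-1}+10a_c+10a_{c+1}\le2f_{c-1}+8f_c. \tag{7}$$

Summing (6) and all the inequalities (7) yields $\frac72a_1+10\sum_{c\ge2}a_c\le10H-8$. Hence

$$10N\le10H-8+10a_0+\tfrac{13}2a_1<10H+10 .$$

In the last two cases the conclusion follows because $N$ and $H$ are integers. □

Pointedness is needed here. A half-space has two faces and can carry two local minimal values [8, Corollary 3].

## 3 Stable sets of generators

All our examples are certified in the same way. Let $K$ be generated by a finite list of non-zero vectors.

**Definition 1** A non-empty set $J$ of generators is *stable* for a symmetric matrix $Q$ if:

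(i) $J$ is linearly independent;

(ii) $Q$ is positive semidefinite on $\operatorname{span}J$ and vanishes there exactly on a line $\mathbb Rx$, where $x$ is a combination of all the members of $J$ with positive coefficients;

(iii) $Q(x,g)>0$ for every generator $g\notin J$.

We call $x$ a *null vector* of $J$. If $B$ is positive definite and $J$ is stable for $A-\lambda B$, we say that $J$ is stable for the pair $(A,B)$ at *level* $\lambda$.

By (ii), $Q(x,\cdot)$ vanishes on $J$. Thus $J$ generates a simplicial face of $K$. Every face contains the lineality space, so a cone with a stable set is pointed.

The level is the smallest eigenvalue of $(A,B)$ on $\operatorname{span}J$, and it is simple. Consequently, stability for a pair survives small changes of $A$ and of the generators. The level and the normalized null vector vary smoothly.

**Lemma 3** *Suppose that $N$ distinct sets are stable for $(A,I)$. Then there are matrices $S$ arbitrarily close to $I$ such that the corresponding faces of $S(K)$ produce $N$ distinct local minimal values of $A$, arbitrarily close to the original levels.*

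*Proof* We first check that a unit null vector $x$ of a stable set $J$ is a local solution (compare [8, Theorem 5]). Put $Q=A-\lambda I$, where $\lambda$ is the level. Write $u\in K$ as $z+r$, with $z\in\operatorname{span}J$ and $r$ a non-negative combination of the other generators. By (iii),

$$Q(x,u)=Q(x,r)\ge\gamma\|r\|$$

for a constant $\gamma>0$. Hence $r\to0$ and $z\to x$ as $u\to x$. For $u$ near $x$ it follows that

$$Q(u)\ge 2Q(x,r)+2Q(z-x,r)+Q(r)\ge(2\gamma-o(1))\|r\|\ge0 .$$

Now take $S=I+tE$. The derivative of the level at $t=0$ is $2\langle y,Ex\rangle$, where $y=Qx$. Distinct stable sets have non-collinear null vectors, and $y=0$ only if $J$ is the whole list. The $N$ matrices $yx^T$ are therefore distinct. Choose $E$ so that the $N$ derivatives are distinct, and take $t\neq0$ small. □

The change of variables $u\mapsto B^{1/2}u$ reduces a general pair to the case $B=I$. Thus a list of $p$ generators with $N$ stable sets for some pair proves that $M(n,p)\ge N$.

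## 4 How large is the count in a fixed dimension?

### 4.1 Configurations

A *configuration of type $(n,d)$* consists of:

- a non-singular symmetric matrix $Q$ of order $n$ with exactly $d$ positive eigenvalues;
- a finite list of generators;
- a non-empty family of stable sets for $Q$, each with $d$ members.

The number of sets in the family is the *size* of the configuration.

**Lemma 4** *In a configuration with $d\le n-2$, there is a vector $v$ such that $Q(v)<0$ and $Q(v,g)>0$ for all generators $g$. If the size is at least two, the same holds with $Q(v)=0$ in place of $Q(v)<0$.*

*Proof* Let $V=\{v: Q(v,g)\ge0\text{ for all generators }g\}$. Since $K$ is pointed and $Q$ is non-singular, the interior of $V$ is non-empty. It is convex, dense in $V$, and given by the strict inequalities. It suffices to show that $Q$ takes a negative value on $V$, and also a positive value when the size is at least two.

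Let $J$ be a set of the family, with null vector $x$. Write $\operatorname{span}J=\mathbb Rx\oplus W$, so that $Q$ is positive definite on $W$. On the $Q$-orthogonal complement of $W$, the form has $n-d\ge2$ negative eigenvalues. That complement therefore contains a vector $\eta$ with $Q(\eta)<0$ and $Q(x,\eta)=0$. For small $t\ne0$ we have $x+t\eta\in V$ and $Q(x+t\eta)<0$.

If $x'$ is a null vector of a second stable set, then $x+x'\in V$. One of the two sets is not contained in the other, so $Q(x+x')=2Q(x,x')>0$. □

**Proposition 1** *Consider a configuration of type $(n,d)$ with $d\le n-2$, having $p$ generators and size $N\ge2$. Let $A$ be symmetric of order $n$, let $U$ be a non-empty open subinterval of $]\lambda_{n-d}(A),\lambda_{n-d+1}(A)[$, and let $\varepsilon>0$. Then there is a pointed cone with at most $p$ extreme rays and maximal angle less than $\varepsilon$ whose $d$-dimensional faces produce at least $N$ local minimal values of $A$ in $U$.*

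*Proof* Fix $\lambda\in U$. By Sylvester's law of inertia, we may assume that $Q=A-\lambda I$. Take $v$ from Lemma 4 with $Q(v)=0$, and choose $v'$ with $Q(v')=0$ and $Q(v,v')=1$.

Let $T_\rho$ map $v$ to $v/\rho$ and $v'$ to $\rho v'$, and let it fix the $Q$-orthogonal complement of these two vectors. This map preserves $Q$, hence stability. For every generator $g$,

$$\rho^{-1}T_\rho g\to Q(v,g)\,v'\qquad(\rho\to\infty).$$

All these limits are positive multiples of $v'$, so the maximal angle of $T_\rho(K)$ tends to zero. Take $\rho$ large and apply Lemma 3. □

Call a configuration *reduced* if, in suitable coordinates $(t,\xi)$, its form is $R(\xi)-t^2$ and all its generators have $t=1$. Every configuration with $d\le n-2$ becomes reduced after rescaling its generators. Indeed, take $v$ from Lemma 4 with $Q(v)=-1$ and put $t=Q(v,\cdot)$.

**Lemma 5** *Reduced configurations of types $(n_1,d_1)$ and $(n_2,d_2)$ can be glued into a reduced configuration of type $(n_1+n_2-1,d_1+d_2)$. The numbers of generators add and the sizes multiply.*

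*Proof* Let $Q_j=R_j(\xi_j)-t^2$ be the two forms, and set

$$Q(t,\xi_1,\xi_2)=2R_1(\xi_1)+2R_2(\xi_2)-t^2 .$$

This form has the required inertia. Embed the two lists by $(1,\xi_1)\mapsto(1,\xi_1,0)$ and $(1,\xi_2)\mapsto(1,0,\xi_2)$.

Let $J_1,J_2$ be stable, with null vectors $x_1,x_2$ normalized by $t=1$, and let $x$ be the sum of the images of $x_1$ and $x_2$. If $u$ is the sum of the images of $u_j=(t_j,\xi_j)\in\operatorname{span}J_j$, then

$$Q(u)=2Q_1(u_1)+2Q_2(u_2)+(t_1-t_2)^2 .$$

This is non-negative, and it vanishes only if $(u_1,u_2)$ is a multiple of $(x_1,x_2)$. Since $x\neq0$, conditions (i) and (ii) follow for $J_1\cup J_2$. On the image of a generator $g$ of the $j$-th list, $Q(x,\cdot)$ takes the value $2Q_j(x_j,g)$. This gives (iii). □

### 4.2 Folding an arc

Our building blocks come from folding a circular arc repeatedly. Repeated folding is the idea behind the Ben-Tal–Nemirovski approximation of the Lorentz cone [4]. It is closely related to the deformed products of polygons of Amenta and Ziegler [2], which are applied to quadratic maximization in [3]. Here we also need a non-singular form for which all the resulting faces are stable at once.

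**Lemma 6** *For all $l\ge1$ and $m\ge2$ there is a configuration of type $(2l+1,2l-1)$ with $l(m+1)-1$ generators and size $m^l$.*

We call it the *chain of length $l$*.

*Proof* Identify $\mathbb R^{2l+1}$ with $\mathbb R\times\mathbb C^l$ and put

$$Q(t,z_1,\dots,z_l)=t^2+|z_1|^2+\dots+|z_{l-1}|^2-\frac{|z_l|^2}{l}.$$

Let $\theta_r=\pi m^{r-l-1}$, so that $\theta_r=m\theta_{r-1}$ and $m\theta_l=\pi$. Fix a set $\Phi$ of $m$ points of $]0,m\theta_1[$. The generators are:

- the vectors $(1,-e^{i\varphi},0,\dots,0)$ with $\varphi\in\Phi$;
- for $2\le r\le l$ and $b\in\{0,\dots,m\}$, the vector $g^{r,b}$ whose only non-zero entries are $z_{r-1}=e^{i\bar b\theta_r}$ and $z_r=-e^{ib\theta_r}$, where $\bar b\in\{0,1\}$ is the parity of $b$.

Choose $\varphi_1\in\Phi$. For each $r\ge2$, choose two consecutive integers in $\{0,\dots,m\}$, and call the even one $b_r$ and the odd one $b_r'$. There are $m^l$ choices. Let $J$ consist of $h^1=(1,-e^{i\varphi_1},0,\dots,0)$ and all the vectors $g^{r,b_r}$ and $g^{r,b_r'}$. We show that $J$ is stable.

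Since $0<\theta_r<\pi$, inspecting the entries $z_l,z_{l-1},\dots$ in turn shows that $J$ is linearly independent. Define

$$\varphi_r=b_r\theta_r+(b_r'-b_r)\varphi_{r-1}\qquad(2\le r\le l). \tag{8}$$

By induction, $0<\varphi_{r-1}<\theta_r$, and $\varphi_r$ lies strictly between $b_r\theta_r$ and $b'_r\theta_r$. Put $y=(1,e^{i\varphi_1},\dots,e^{i\varphi_l})$. Its inner product with a generator of the first kind is $1-\cos(\varphi_1-\varphi)$. Moreover,

$$\langle y,g^{r,b}\rangle=\cos(\varphi_{r-1}-\bar b\theta_r)-\cos(\varphi_r-b\theta_r).$$

By (8), this vanishes for $b\in\{b_r,b_r'\}$. For any other $b$ it is positive, because

$$|\varphi_{r-1}-\bar b\theta_r|<\theta_r<|\varphi_r-b\theta_r|\le\pi .$$

Thus $\langle y,\cdot\rangle$ vanishes on $J$ and is positive on all other generators.

For $r\ge2$, write $e^{i\varphi_{r-1}}=\alpha+\beta e^{i\theta_r}$ with $\alpha,\beta>0$. The map of angles in (8) is induced by a linear isometry of the plane. Hence $h^r=\alpha g^{r,b_r}+\beta g^{r,b'_r}$ has entries $z_{r-1}=e^{i\varphi_{r-1}}$ and $z_r=-e^{i\varphi_r}$. The vector

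$$x=\sum_{r=1}^l r\,h^r=(1,e^{i\varphi_1},\dots,e^{i\varphi_{l-1}},-l\,e^{i\varphi_l})$$

is a positive combination of all the members of $J$, and $Qx=y$. This proves (iii), and also $Q(x)=0$.

To prove (ii), keep $J$ fixed and differentiate $y$ with respect to $\varphi_1$, using (8). The derivative

$$\dot y=(0,\pm ie^{i\varphi_1},\dots,\pm ie^{i\varphi_l})$$

is orthogonal to $h^1$. It is also orthogonal to the other members of $J$, since their inner products with $y$ vanish identically in $\varphi_1$. The vector $\eta=Q^{-1}\dot y$ is therefore $Q$-orthogonal to $J$, and $Q(\eta)=(l-1)-l=-1$.

On the $Q$-orthogonal complement of $\eta$, the form $Q$ is non-singular with exactly one negative eigenvalue. In such a space, $Q$ is positive semidefinite on the hyperplane $Q$-orthogonal to the isotropic vector $x$, and it vanishes there only on $\mathbb Rx$. That hyperplane contains $J$. □

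### 4.3 The order of growth

From now on $k=\lfloor(n-1)/2\rfloor$.

**Theorem 2** *Let $1\le d\le n-2$, $\kappa=\min\{d,k\}$ and $p\ge3\kappa$. Let $A$ be symmetric of order $n$ with $\lambda_{n-d}(A)<\lambda_{n-d+1}(A)$, let $U$ be a non-empty open interval between these eigenvalues, and let $\varepsilon>0$. Then there is a pointed cone in $\mathbb R^n$, with at most $p$ extreme rays and maximal angle less than $\varepsilon$, whose $d$-dimensional faces produce at least*

$$\big(\lfloor p/\kappa\rfloor-1\big)^{\kappa}$$

*local minimal values of $A$ in $U$.*

*Proof* Put $m=\lfloor p/\kappa\rfloor-1\ge2$. Chains can be put in reduced form, so Lemma 5 applies to them. There are three cases.

If $d\le k$, glue $d$ chains of length one. The result has type $(2d+1,d)$.

If $k<d\le2k-1$, glue $2k-d$ chains whose lengths add up to $k$. The result has type $(2k+1,d)$.

If $d=2k$, then $n=2k+2$. Glue a chain of length $k$ to the reduced configuration of type $(2,1)$ with form $\xi^2-t^2$ and single generator $(1,1)$. The result has type $(n,d)$.

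In each case the size is $m^\kappa$, and there are at most $\kappa(m+1)\le p$ generators. If the dimension is less than $n$, add coordinates on which the generators vanish and subtract their squares from the form. Proposition 1 completes the proof. □

A value produced by a $d$-dimensional face is at most $\lambda_{n-d+1}(A)$ by [8, Corollary 2]. The values constructed above can all be placed arbitrarily close to this limit.

**Corollary 1** *Let $n\ge3$.*

*(a) For all $p\ge3k$,*

$$\big(\lfloor p/k\rfloor-1\big)^k\le M^+(n,p)\le M(n,p)\le2^{n-1}\binom pk .$$

*(b) Fix $n$ and $1\le d\le n-2$. Over pointed cones with at most $p$ extreme rays, the largest number of values produced by $d$-dimensional faces has order $p^{\min\{d,k\}}$ as $p\to\infty$. The same holds over infra-dual cones.*

*(c) The faces of dimension at least $n-1$ together produce at most two values.*

*Proof* The lower bounds come from Theorem 2, and (c) comes from Lemma 1.

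McMullen's upper bound theorem [6] states that a $D$-polytope with $q$ vertices has, in each dimension, at most as many faces as the corresponding cyclic polytope. The latter is simplicial, and its number of facets is

$$\binom{q-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{q-1-\lfloor D/2\rfloor}{\lceil D/2\rceil-1}.$$

For $1\le D\le n-1$, $q\le p$ and $p\ge2k$, this is at most $2\binom pk$. Hence $K$ has at most $2^n\binom pk+1$ faces, and Theorem 1 gives (a). For (b), note also that there are at most $\binom pd$ faces of dimension $d$. □

The bounds in (a) lie between $(p/(2k))^k$ and $(22p/k)^k$. Thus $M(n,p)^{1/k}$ is determined up to an absolute constant factor throughout the range $p\ge3k$.

## 5 Exact results in dimensions three and four

The examples of Sect. 4 place all their values near a single level. For cones with obtuse angles we use several levels, carried by nested faces.

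### 5.1 Two levels in dimension three

**Proposition 2** *$M(3,p)\ge p+1$ for all $p\ge3$.*

*Proof* Choose $-\pi/3<\varphi_1<\dots<\varphi_{p-1}<\pi/3$ and put

$$g^j=(1,\cos\varphi_j,\sin\varphi_j)\quad(j<p),\qquad g^p=(-1,-2,0),\qquad A=\operatorname{diag}(1,0,0).$$

For $Q=2A-I$ and $j,j'<p$,

$$Q(g^j,g^{j'})=1-\cos(\varphi_j-\varphi_{j'}),\qquad Q(g^j,g^p)=2\cos\varphi_j-1>0 .$$

So the $p-1$ singletons $\{g^j\}$ with $j<p$ are stable for $(A,I)$ at level $1/2$.

Modulo $g^p$, the vector $g^j$ equals $(0,\cos\varphi_j-2,\sin\varphi_j)$, and the ratio $\sin\varphi/(2-\cos\varphi)$ increases strictly on $]-\pi/3,\pi/3[$. Hence there are linear forms $\ell$ and $\ell'$ that vanish on $\{g^1,g^p\}$ and $\{g^{p-1},g^p\}$, respectively, and are positive on the remaining generators.

Put $A_\delta(u)=A(u)+2\delta\,\ell(u)\ell'(u)$ with $\delta>0$. On the span of $\{g^1,g^p\}$ this form equals $A$, and it vanishes exactly on the multiples of $x=g^1+g^p$. Moreover,

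$$A_\delta(x,\cdot)=\delta\,\ell'(g^1)\,\ell(\cdot).$$

Thus $\{g^1,g^p\}$ is stable at level zero, and likewise $\{g^{p-1},g^p\}$. For small $\delta$ the singletons remain stable. Apply Lemma 3. □

### 5.2 Three levels in dimension four

**Proposition 3** *$M(4,p)\ge3p-5$ for all $p\ge4$.*

*Proof* We start from the canonical basis $e_1,\dots,e_4$ as generators.

*Step 1: a pair with five stable sets.* For small $\varepsilon>0$, put $h(\xi)=\xi_3+\xi_4-\xi_1-\xi_2$ and

$$\begin{aligned}
L(\xi)&=\varepsilon^{-1}\big[h(\xi)-\varepsilon(10\xi_1+4\xi_2)\big]^2+(\xi_3-\xi_4-3\xi_1)^2,\\
P(\xi)&=(\varepsilon^{-1}+1)\,h(\xi)^2+6\xi_1\xi_2-4\xi_2\xi_3+6\xi_3\xi_4 .
\end{aligned}$$

The form $L$ is positive semidefinite, and its kernel is spanned by

$$z=(0,\,2,\,1+4\varepsilon,\,1+4\varepsilon),\qquad z'=\Big(1,\,\frac{2-10\varepsilon}{1+4\varepsilon},\,3,\,0\Big).$$

Both $h(z)$ and $h(z')$ are $O(\varepsilon)$. As $\varepsilon\to0$, the matrix of $P$ in the basis $z,z'$ therefore tends to

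$$\begin{bmatrix}-2&-1\\-1&-12\end{bmatrix}.$$

Fix $\varepsilon<1/5$ so small that $P$ is negative definite on $\ker L$. Then $B=L-\theta P$ is positive definite for sufficiently small $\theta\in\,]0,1[$. Fix such a $\theta$ and observe that

$$L-B=\theta P,\qquad L-\frac{1}{1-\theta}B=\frac{\theta}{1-\theta}(P-L). \tag{9}$$

Direct computation gives

$$\begin{aligned}
P(e_1+e_4)&=(0,3,3,0), &\qquad (P-L)e_4&=(6,3,5,0),\\
P(e_2+e_4)&=(3,0,1,0), & (P-L)e_3&=(12,1,0,5),\\
P(e_1+e_3)&=(0,1,0,3),
\end{aligned} \tag{10}$$

where the left-hand sides are matrix–vector products. On the spans of $\{e_1,e_4\}$, $\{e_2,e_4\}$ and $\{e_1,e_3\}$, the form $P$ is a positive multiple of $h^2$. By (9) and (10), these three sets are stable for $(L,B)$ at level $1$. The sets $\{e_3\}$ and $\{e_4\}$ are stable at level $1/(1-\theta)$.

*Step 2: each new generator brings three stable sets.* Let $\tau=(1,3,-3,7)$. This vector is orthogonal to $(0,3,3,0)$, $(3,0,1,0)$ and $(6,3,5,0)$. Also,

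$$\langle\tau,(P-L)\tau\rangle\le\langle\tau,P\tau\rangle=-72 .$$

Let $J$ be one of $\{e_4\}$, $\{e_1,e_4\}$, $\{e_2,e_4\}$. Denote its level by $\lambda$, let $x$ be the sum of its members, and put $y=(L-\lambda B)x$. We have shown that

$$\langle y,\tau\rangle=0,\qquad \langle\tau,(L-\lambda B)\tau\rangle<0 . \tag{11}$$

Assume inductively that these three sets are stable in the current list, and that no other set counted so far contains $e_4$. Put $g=e_4+t\tau$ with $t>0$ small, and let $J'$ arise from $J$ by replacing $e_4$ with $g$. If the same replacement is made in the list, then $J'$ is stable at some level $\lambda'$, with a null vector $x'$ close to $x$.

We claim that $J'$ stays stable when $e_4$ is put back into the list. The span of $J'$ contains $x+t\tau$, on which $L-\lambda B$ is negative by (11). Hence $\lambda'<\lambda$. Put $y'=(L-\lambda'B)x'$. By (11), $\langle y,x'\rangle=0$. Since $y'$ is orthogonal to $J\setminus\{e_4\}$,

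$$\langle y',e_4\rangle=\langle y',x\rangle-\langle y,x'\rangle=(\lambda-\lambda')B(x,x')>0 .$$

This proves the claim.

Now replace $g$ by $g+s(1,1,1,1)$, with $s>0$ so small that the three sets $J'$ stay stable. By (10) and (11), this makes $\langle y,g\rangle>0$, so the three sets $J$ are stable in the enlarged list as well. Every other set counted so far satisfies (iii) at $e_4$, hence at $g$ if $t$ and $s$ are small. The inductive assumption is preserved.

After $p-4$ repetitions we have $p$ generators and $5+3(p-4)=3p-7$ stable sets. Each added generator has positive first and fourth coordinates.

*Step 3: two facets.* Put $A(\xi)=L(\xi)+2\delta\xi_1\xi_4$, with $\delta>0$ so small that the $3p-7$ sets are stable for $(A,B)$.

On $\operatorname{span}\{e_2,e_3,e_4\}$ the form $A$ equals $L$, and it vanishes exactly on $\mathbb Rz$. Furthermore, $Az$ is a positive multiple of $e_1$. Thus $\{e_2,e_3,e_4\}$ is stable at level zero. In the same way, $Az'=\delta e_4$ shows that $\{e_1,e_2,e_3\}$ is stable at level zero. This gives $3p-5$ stable sets, and Lemma 3 applies. □

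For $p=4$ we obtain seven local minimal values on a simplicial cone, whose multichromatic number is six.

### 5.3 The exact maxima

**Theorem 3** *One has*

$$\begin{aligned}
M(3,p)&=p+1, &\quad M^+(3,p)&=p &\quad&(p\ge3),\\
M(4,p)&=3p-5, & M^+(4,p)&=2p-4 &&(p\ge4).
\end{aligned}$$

*Proof* The lower bounds for $M$ are Propositions 2 and 3. For $M^+(3,p)$, apply Proposition 1 to the chain of length one with $m=p$. For $M^+(4,p)$, take $Q(\xi)=\xi_1\xi_2+\xi_3^2-\xi_4^2$ and the generators

$$w^s=(s,1/s,1,0)\quad(s=1,\dots,p-2),\qquad u^\pm=(0,0,-2,\pm\sqrt2).$$

They satisfy

$$Q(w^s)=Q(u^\pm)=2,\qquad Q(w^s,u^\pm)=-2,\qquad Q(u^+,u^-)=6,$$

and $Q(w^s,w^{s'})>2$ for $s\ne s'$. All $2p-4$ sets $\{w^s,u^\pm\}$ are therefore stable, with null vectors $w^s+u^\pm$. This is a configuration of type $(4,2)$, and Proposition 1 applies.

We turn to the upper bounds. They increase with $p$, so let $p$ now be the actual number of extreme rays. If $\dim K\le3$, then $K$ has at most $2p+2$ faces, and an antichain of non-zero faces has at most $p$ members. Theorem 1 gives $N(A,K)\le p+1$, and Lemma 2 gives $N(A,K)\le p$ in the infra-dual case. This settles $n=3$ and the lower-dimensional cones in $\mathbb R^4$.

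Let $\dim K=4$, and use the notation of the proof of Theorem 1. If all rays are marked, then $N=p$ by Lemma 2. If at least two are unmarked, then (5) gives

$$N\le(p-2)+(2p-4)+1=3p-5 .$$

If exactly one ray is unmarked, it lies in every marked face of dimension at least two. It belongs to at most $p-1$ facets, and summing Lemma 1 over those facets gives $a_1+2a_2\le2(p-1)$. As in (5), it follows that $a_0+a_1+a_2\le p$. Hence $N\le2p-1\le3p-5$.

Finally, let $K$ be infra-dual of dimension four, and let $K'$ be generated by its $q$ unmarked rays. By Lemma 2, the marked faces of dimension at least two form an antichain of faces of $K'$. Their local solutions remain local solutions on $K'$.

If $\dim K'\le3$, there are at most $q$ such faces. If $\dim K'=4$, there are at most $2q-4$. This is clear if $K'$ itself is marked. Otherwise, a marked facet of $K'$ contains no marked two-dimensional face, and any other facet contains at most two by Lemma 1. Since each two-dimensional face lies in two facets, $a_1+a_2$ is at most the number of facets of $K'$. In all cases,

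$$N\le(p-q)+\max\{q,\,2q-4\}\le2p-4 . \qquad\square$$

**Remark 1** The cones of Proposition 2 attain equality in Theorem 1. Those of Proposition 3 have $3p-5$ values and at most $6p-8$ faces. So the factor $1/2$ cannot be lowered in dimension three or four, even for cones with many faces.

The contribution of the two-dimensional faces can be determined exactly in every dimension.

**Corollary 2** *Let $p\ge4$. Over pointed cones in $\mathbb R^n$ with at most $p$ extreme rays, the largest number of local minimal values produced by two-dimensional faces is $2$ for $n=3$, is $2p-4$ for $n=4$, and is $\lfloor p^2/4\rfloor$ for every $n\ge5$.*

*Proof* Mark a two-dimensional face for each such value. For $n=3,4$, the upper bounds follow from Lemma 1 and (4). They are attained by the example of Proposition 2 and by the configuration of type $(4,2)$ above.

For $n\ge5$, regard these marked faces as the edges of a graph on the extreme rays. Any three extreme rays of a pointed cone are linearly independent. Lemma 1, applied to the cone they generate, shows that the graph has no triangle. By Mantel's theorem, a triangle-free graph on at most $p$ vertices has at most $\lfloor p^2/4\rfloor$ edges.

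For equality, glue two chains of length one with $m=\lfloor p/2\rfloor$ and $m=\lceil p/2\rceil$. Add coordinates as in the proof of Theorem 2, and apply Proposition 1. □
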